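# Run lengths in place of entanglement: exact simulation of collective measurements with one-bit feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that tests one copy at a time and halts after $M$ consecutive successes can have exactly the output distribution of the optimal collective estimation measurement on $M$ copies. We ask which collective measurements can be replaced by one-bit feedback and a halting rule, and at what cost. For an unknown pure qubit, all of them can, and the worst-case cost is $M\ln M+O(M)$ copies in expectation. More precisely, we determine the cost of every rank-one measurement, at every state, up to an additive $O(M)$. It is the mean total length of the success runs obtained by testing the Majorana zeros of the outcome. The lower bound holds for arbitrary adaptive single-copy measurements, and yes/no tests attain it. Optimal state estimation costs only $\Theta(M)$. A random basis costs $M\ln M$ to leading order and, with high probability, cannot be simulated with any fixed budget. False-negative noise of rate $q$ multiplies the leading term by $1/(1-q)$, whereas symmetric label noise makes exact simulation of rank-one measurements impossible. In higher dimensions, a measurement can be simulated exactly when the zero set of each outcome is a finite union of subspaces.

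## I. Introduction

The best measurement on $M$ copies of an unknown pure state generally acts on the copies jointly [1,2]. Measurements on single copies are usually compared with it through one figure of merit. Adaptive schemes reach the optimal estimation fidelity asymptotically [3,4], and they match the optimal error for discriminating two pure states [5]. These results do not say whether the whole outcome distribution of a collective measurement can be reproduced.

Single-shot measurement learning (SSML) suggests a way to reproduce it [6,7]. The learner tests a candidate state, keeps it after a success, changes it at random after a failure, and halts after a prescribed run of successes. Bang [8] recently studied the halting time of this rule, its sensitivity to label noise, and the agreement of its accuracy with the $1/N$ estimation limit.

For one variant of the rule, the agreement is exact. Suppose that each failure triggers a uniformly random restart and that the halting threshold is $M$. The output $\phi$ then has density proportional to $|\langle\phi|\psi\rangle|^{2M}$, which is the outcome law of the optimal covariant measurement on $\psi^{\otimes M}$. A random stopping time has replaced a joint measurement. This leads to our question: *which collective measurements can be simulated exactly by one-bit tests and a halting rule, and how many copies does this take?*

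The closest earlier work concerns Bernoulli factories, which turn coins of unknown bias into new coins [9]. Dale, Jennings and Rudolph [10] characterized the coins obtainable by single-qubit operations from the states $\sqrt p|0\rangle+\sqrt{1-p}|1\rangle$. They conjectured that joint operations give speed-ups but no new coins. Particular two-qubit factories have been studied experimentally [11,12], and Paes Leme and Schneider [13] gave a general existence criterion for factories with several coins. We know of no earlier result on the optimal cost of simulating a general $M$-copy measurement. Direct rejection sampling can need exponentially many copies.

We determine this cost for qubits. Each outcome of a rank-one measurement has probability zero at $M$ points of the Bloch sphere. An exact simulator must rule out each of these points before announcing the outcome, and this forces it to wait through success runs. Their mean total length $\mathcal R$ is a lower bound on the cost (Theorem 1). Our main result is a one-bit protocol that uses $\mathcal R+O(M)$ copies (Theorem 2). Evaluating $\mathcal R$ gives the worst-case cost $M\ln M+O(M)$ (Theorem 3).

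We then examine the limits of the result. The two noise models of Ref. [8] behave in opposite ways (Theorem 4), and in dimension three some two-copy measurements cannot be simulated at any cost (Theorem 5).

## II. One-bit tests, collective measurements, and notation

### A. Physical setting and run lengths

A source emits copies of an unknown pure state $\psi\in\mathbb C^d$. We take $d=2$ except in Sec. VII. Write
$$F(\phi,\psi)=|\langle\phi|\psi\rangle|^2,\qquad \epsilon(\phi,\psi)=1-F(\phi,\psi).$$
A *test of $\phi$* consumes one copy and succeeds with probability $F(\phi,\psi)$. This is the measurement used by SSML. If $\phi$ is tested repeatedly, the mean number of successes before the first failure is
$$\ell(\phi,\psi)=\frac{F(\phi,\psi)}{\epsilon(\phi,\psi)}. \tag{1}$$

In terms of Bloch vectors, $\epsilon(\phi,\psi)=|\mathbf r_\phi-\mathbf r_\psi|^2/4$, so $\sqrt\epsilon$ is a metric. When $\psi$ moves through an angle $\theta$ along a great circle,
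$$\epsilon(\theta)=\epsilon+\epsilon'\sin\theta+(\tfrac12-\epsilon)(1-\cos\theta),\qquad \epsilon'^2\le\epsilon(1-\epsilon). \tag{2}$$

The state orthogonal to $\phi$ is $\phi^\perp$. The *Dicke basis of $\phi$* consists of the normalized symmetric states $|k\rangle$ with $k$ factors $\phi^\perp$ and $M-k$ factors $\phi$. We put $H_M=\sum_{k=1}^M1/k$. The letter $C$ denotes absolute constants that may change from line to line.

### B. Collective measurements and their zeros

A *measurement on $M$ copies* is a finite POVM $\{\hat\Pi_j\}$ on the symmetric subspace of $(\mathbb C^d)^{\otimes M}$. Its outcome probabilities are
$$p_j(\psi)=\langle\psi^{\otimes M}|\hat\Pi_j|\psi^{\otimes M}\rangle .$$
It has *rank one* if $\hat\Pi_j=|e_j\rangle\langle e_j|\neq0$ for all $j$. Every measurement is obtained from a rank-one measurement by merging outcomes.

For a qubit, $\langle e_j|\psi^{\otimes M}\rangle$ is a homogeneous polynomial in two variables, so it splits into linear factors. Hence
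$$p_j(\psi)=c_j\prod_{i=1}^M\epsilon(\zeta_{ji},\psi),\qquad c_j>0. \tag{3}$$
The states $\zeta_{ji}$, listed with multiplicity, are the *zeros* of outcome $j$. They are the antipodes of the Majorana points of $e_j$ [14].

**Remark 1 (Simulation by restarts).** Choose $j$ with probability proportional to $c_j$ and test $\zeta_{j1}^\perp,\dots,\zeta_{jM}^\perp$. Output $j$ after $M$ consecutive successes, and restart at any failure. By Eq. (3), the output has law $p_j(\psi)$. However, the mean number of attempts is $\sum_jc_j$, which is $2^M$ already for a Dicke basis.

## III. Stopping-time formulation and a universal lower bound

### A. Exact simulation and the run-length cost

At each step, a *single-copy protocol* either halts with an output $J$ or measures a fresh copy with an arbitrary POVM. Its decisions may depend on the past record and on internal randomness. It is a *one-bit protocol* if all its measurements are tests. Let $T$ be the number of copies used. The event $\{J=j\}$ is understood to include $T<\infty$.

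**Definition 1 (Exact simulation).** A protocol *simulates* $\{\hat\Pi_j\}$ if $\mathbb P_\psi(J=j)=p_j(\psi)$ for every $j$ and every pure state $\psi$.

**Definition 2 (Run-length cost).** For a rank-one qubit measurement, set
$$\mathcal R(\psi)=\sum_{j:\,p_j(\psi)>0}p_j(\psi)\sum_{i=1}^M\ell(\zeta_{ji},\psi). \tag{4}$$

Any single-copy POVM can be written as $\hat A(x)\mu(dx)$, where $\mu$ is its outcome law on the maximally mixed state. Here $\hat A\ge0$, $\operatorname{Tr}\hat A=d$ and $\int\hat A\,d\mu=\mathbb 1$. Let $\hat A_t$ be the operator observed at step $t$, and let $\mathbb P_*$ be the law of the protocol on maximally mixed inputs. On $\{T<\infty\}$, the density of $\mathbb P_\psi$ with respect to $\mathbb P_*$ is
$$\Lambda(\psi)=\prod_{t\le T}\langle\psi|\hat A_t|\psi\rangle. \tag{5}$$

### B. Every zero must be ruled out

The next lemma uses the mechanism behind the necessary conditions for Bernoulli factories [9,10].

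**Lemma 1 (Forced outcomes).** Suppose a single-copy protocol simulates a rank-one qubit measurement. Almost surely on $\{J=j\}$, under $\mathbb P_*$ and under every $\mathbb P_\psi$, there are distinct steps $t_1,\dots,t_M$ with $\hat A_{t_i}=2|\zeta_{ji}^\perp\rangle\langle\zeta_{ji}^\perp|$.

*Proof.*—Let $\zeta$ be a zero of outcome $j$ of multiplicity $k$, and let $\psi_m\to\zeta$ with $\psi_m\ne\zeta$. By Fatou's lemma and Eq. (3),
$$\mathbb E_*\Big[\liminf_m\frac{\Lambda(\psi_m)}{\epsilon(\zeta,\psi_m)^k};\,J=j\Big]\le\lim_m\frac{p_j(\psi_m)}{\epsilon(\zeta,\psi_m)^k}<\infty .$$
Each factor in Eq. (5) is either positive at $\zeta$ or equal to $2\epsilon(\zeta,\cdot)$. Therefore at least $k$ factors are of the second kind, $\mathbb P_*$-almost surely on $\{J=j\}$. Equation (5) transfers this to $\mathbb P_\psi$. ∎

**Theorem 1 (Run-length lower bound).** Every single-copy simulator of a rank-one qubit measurement satisfies, at every $\psi$,
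$$\mathbb E_\psi[T]\ge\max\{M,\mathcal R(\psi)\}. \tag{6}$$

*Proof.*—Lemma 1 gives $T\ge M$. Assign to step $t$ the score
$$\sigma_t=\frac{\langle\psi^\perp|\hat A_t|\psi^\perp\rangle}{\langle\psi|\hat A_t|\psi\rangle}.$$
Under $\mathbb P_\psi$, its mean given the past is at most $\int\langle\psi^\perp|\hat A|\psi^\perp\rangle\,d\mu=1$. The event $\{T\ge t\}$ is decided before step $t$, so $\mathbb E_\psi\sum_{t\le T}\sigma_t\le\mathbb E_\psi[T]$. All scores are nonnegative, and step $t_i$ of Lemma 1 has score $\ell(\zeta_{Ji},\psi)$. ∎

**Remark 2 (Multiplicative error).** The same proofs apply if one only requires $p_j(\psi)/\lambda\le\mathbb P_\psi(J=j)\le\lambda p_j(\psi)$ for all $j$ and $\psi$. They then give $\mathbb E_\psi[T]\ge\mathcal R(\psi)/\lambda$.

## IV. Noiseless analysis: a one-bit simulator that meets the bound

The simulator proposes an outcome and tests each of its zeros until the test fails. Time limits keep this search cheap, but they distort the acceptance probability. We show that the distortion is smooth and cancel it exactly with one further coin.

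### A. Coins with a smooth bias

For a smooth function $g$ on the Bloch sphere, define the local norm
$$\|g\|_\psi=\max_{0\le m\le3}\ \max\ M^{-m/2}\Big|\frac{d^mg}{d\theta^m}(\psi)\Big|,$$
where the inner maximum is over unit-speed great circles through $\psi$. We use two known results.

* **Duffin–Schaeffer [15].** If $g$ is entire of exponential type at most $b$, and real and bounded on $\mathbb R$, then $g'^2+b^2g^2\le b^2\|g\|_\infty^2$ on $\mathbb R$.
* **Huber [16].** Let $c>1$ and $0<\eta<1$. From a coin of unknown bias $p$ with $cp\le1-\eta$, one can produce a coin of bias $cp$ using at most $9.5c/\eta$ flips on average.

That smoothness controls the speed of a factory is known from Refs. [17,18]. We need a version with explicit scale dependence. Its proof uses the familiar devices of Poisson randomization [19] and a randomly chosen approximation level [20].

**Lemma 2 (Smooth coins).** Let $G$ be a known smooth function on the sphere with $0<a\le G\le1/2$ and $\sup_\psi\|G\|_\psi\le\Gamma$. A one-bit protocol produces a coin of bias exactly $G(\psi)$ using at most $C(a,\Gamma)M$ copies on average, for every $\psi$.

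*Proof.*—We construct a bounded unbiased estimator and convert it into a coin.

**Frequency decomposition.** Extend $G$ to $\mathbb R^3$ as $\chi(|\mathbf x|)G(\mathbf x/|\mathbf x|)$, where $\chi$ is a fixed smooth function supported in $[1/2,2]$ with $\chi(1)=1$. By polarization and the chain rule, its partial derivatives of order $m\le3$ are bounded by $C\Gamma M^{m/2}$.

Take a real Schwartz function $\varphi$ whose Fourier transform is supported in the unit ball and equals $1$ near the origin. Its moments of positive order vanish, so Taylor's theorem gives
$$\|G-G*b^3\varphi(b\,\cdot)\|_\infty\le C\Gamma(\sqrt M/b)^3 .$$
Telescoping over $b_l=2^l\sqrt M$ gives $G=\sum_{l\ge0}g_l$. Each $g_l$ is a real Schwartz function with spectrum in the ball of radius $b_l$, and $\|g_l\|_\infty\le C\Gamma8^{-l}$.

**Estimating one band.** Write $g=g_l$ and $b=b_l$. Measure a uniformly random Pauli axis, which is one test. Let $\mathbf Y$ be three times the unit vector along that axis, multiplied by the outcome $\pm1$. Then $\mathbb E\mathbf Y=\mathbf r_\psi$.

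Put $\nu=9b^2$ and $\gamma=\sqrt{1+1/\nu}$. Draw $N\sim\mathrm{Poisson}(\gamma\nu)$, take $N$ independent samples $\mathbf Y_t$, and return
$$X=e^{(\gamma-1)\nu}\gamma^{-N}\Big[\prod_{t=1}^N\big(1+\nu^{-1}\mathbf Y_t\cdot\nabla\big)g\Big](0).$$
Each operator in the product preserves the spectral support. By Duffin–Schaeffer and Cauchy–Schwarz, it increases the supremum norm by a factor of at most $\sqrt{1+9b^2/\nu^2}=\gamma$. Hence $|X|\le e^{1/2}\|g\|_\infty$. By Fourier inversion,
$$\mathbb EX=e^{-\nu}\sum_{N\ge0}\frac{[(\nu+\mathbf r_\psi\cdot\nabla)^Ng](0)}{N!}=g(\mathbf r_\psi).$$

Now choose $l$ with probability $\frac78 8^{-l}$ and divide its estimator by that probability. The result has mean $G(\psi)$ and modulus at most a constant $D=D(\Gamma)\ge2$. It uses at most $C\sum_l8^{-l}4^lM\le CM$ copies on average.

**Conversion.** This estimator gives a coin of bias $(1-G/D)/2$. Double it by Huber's factory, with $\eta=a/D$, and take the complement to obtain $G/D$. Then multiply by $D$, with $\eta=1/2$. Wald's identity bounds the total cost. ∎

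### B. Collecting the zeros: a search in shells

Put $n=2M$ and fix states $\zeta_1,\dots,\zeta_n$. Write
$$\epsilon_i(\psi)=\epsilon(\zeta_i,\psi),\qquad Q=\prod_{i=1}^n\epsilon_i .$$
Let $v$ be a maximizer of $Q$, and set $W(\psi)=1+n\epsilon(v,\psi)$.

**Lemma 3 (Few zeros near the maximum).** For every $\psi$ and $0<\kappa\le1/2$,
$$\prod_i\max\{\epsilon_i(\psi),\kappa\}\le e^{2n\kappa}Q(v). \tag{7}$$
For every $s>0$, at most $6ns$ indices satisfy $\epsilon_i(v)\le s$.

*Proof.*—On the circle $\sqrt{1-\kappa}\,\psi+e^{i\vartheta}\sqrt\kappa\,\psi^\perp$, the mean of $\ln\epsilon_i$ is
$$\ln\max\{(1-\kappa)\epsilon_i(\psi),\,\kappa(1-\epsilon_i(\psi))\}\ \ge\ \ln\big[(1-\kappa)\max\{\epsilon_i(\psi),\kappa\}\big].$$
Sum over $i$, and use $Q\le Q(v)$ and $1-\kappa\ge e^{-2\kappa}$. This proves Eq. (7).

For $s\le1/6$, take $\psi=v$ and $\kappa=es$. Each index in question contributes a factor of at least $e$ relative to $Q(v)$, so there are at most $2ens\le6ns$ of them. For $s>1/6$ the claim is trivial. ∎

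In particular, $\epsilon_i(v)\ge1/(6n)$ for every $i$. We partition the indices into *shells*
$$I_k=\{i:s_k\le\epsilon_i(v)<2s_k\},\qquad s_k=\frac{2^k}{6n},\quad k\ge0 .$$
Their sizes satisfy $N_k:=|I_k|\le2^{k+1}$.

The *search for $Q$* treats the nonempty shells in increasing order. Tests take place at the ticks of a simulated unit-rate Poisson clock. Within a shell, each $\zeta_i$ in turn is tested until its first failure. The search aborts as soon as one shell has used more than
$$B=2^{16}n$$
units of clock time. Otherwise it *completes*.

The times $t_i$ needed for the individual zeros are independent exponential variables of rates $\epsilon_i(\psi)$. Shell $k$ therefore finishes in time with probability
$$\pi_k=Z_k\prod_{i\in I_k}\epsilon_i,\qquad Z_k=\int_{t\ge0,\ \sum t_i\le B}e^{-\sum_{i\in I_k}t_i\epsilon_i}\,dt .$$
Define the smooth functions $\Phi_k=\ln\big[Z_k\prod_{i\in I_k}\epsilon_i(v)\big]$ and $\Phi=\sum_k\Phi_k$. The completion probability is
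$$\pi(\psi)=e^{\Phi(\psi)}\,\frac{Q(\psi)}{Q(v)}. \tag{8}$$

Call shell $k$ *far from $\psi$* if $s_k\ge4\epsilon(v,\psi)$. The triangle inequality then gives $\epsilon_i(\psi)\ge s_k/4$ on $I_k$. For any $N_k$ independent exponential variables of rates at least $s_k/8$, Chernoff's bound gives
$$\mathbb P\Big(\sum_it_i>B\Big)\le2^{N_k}e^{-Bs_k/16}\le3^{-N_k}e^{-2^k}. \tag{9}$$

**Lemma 4 (Completion probability and search cost).** For every $\psi$,
$$\Phi(\psi)\ge-1-W(\psi)/32. \tag{10}$$
The number $S$ of copies used by the search satisfies
$$\mathbb E_\psi[S]\le\pi(\psi)\sum_i\frac1{\epsilon_i(\psi)}+CnW(\psi), \tag{11}$$
where the first term is read as zero if $\pi(\psi)=0$.

*Proof.*—**Completion.** By continuity we may assume $Q(\psi)>0$. By Eq. (9), all far shells finish in time with probability at least $1-\sum_ke^{-2^k}>e^{-1}$.

The other shells contain at most $48W$ indices, by Lemma 3. Put $\kappa=W/(128n)$. These shells finish in time if each of their $t_i$ is at most $9/\kappa$, because $48\cdot9\cdot128<2^{16}$. By concavity,
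$$\mathbb P(t_i\le9/\kappa)\ge(1-e^{-9})\min\{1,\epsilon_i/\kappa\}.$$
Since $(1-e^{-9})^{48}\ge e^{-1/64}$, Eq. (7) gives
$$\pi\ge e^{-1-W/64}\prod_{i=1}^n\frac{\epsilon_i}{\max\{\epsilon_i,\kappa\}}\ge e^{-1-W/32}\,\frac{Q(\psi)}{Q(v)}.$$

**Cost.** Given the $t_i$, the successes on $\zeta_i$ form a Poisson process of rate $1-\epsilon_i$. Given the other times, completion only imposes an upper limit on $t_i$, so $\mathbb E[t_i\mid\text{completion}]\le1/\epsilon_i$. Completed searches therefore contribute at most the first term of Eq. (11).

A search that aborts in shell $k$ uses at most $n+(k+1)B$ copies on average. A shell that is not far has $k+1\le2^k\le24W$. A far shell causes an abort with probability at most $e^{-2^k}$. Aborted searches thus contribute at most $CnW$. ∎

### C. Regularity of the distortion

We use one more known result [21, Theorem 2.8]. Independent variables with log-concave densities, conditioned on their sum, are negatively associated. In particular, their pairwise covariances are nonpositive.

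**Lemma 5 (Smoothness of the distortion).** For every $\psi$, $\|\Phi\|_\psi\le CW(\psi)$.

*Proof.*—Fix $\psi$ and a great circle through it. Write $W=W(\psi)$ and $\rho=W/n$. Call a nonempty shell *inner* if $s_k<32\rho$ and *outer* otherwise, and split $\Phi=\Phi_{\rm in}+\Phi_{\rm out}$ accordingly. There are at most $1+\log_2(192W)\le C\sqrt W$ inner shells.

**Size of the inner part.** Since $Z_k\le B^{N_k}/N_k!$, we have $e^{\Phi_k}\le(2Bs_k)^{N_k}/N_k!\le e^{2Bs_k}$. Summing a geometric series gives
$$\Phi_{\rm in}\le CW\quad\text{on the whole sphere}. \tag{12}$$

**Derivatives of the inner part.** For an inner shell, give $(t_i)_{i\in I_k}$ the density $Z_k^{-1}e^{-\sum t_i\epsilon_i}$ on the simplex. Put $X_m=\sum_it_i\epsilon_i^{(m)}$, with derivatives taken along the circle at $\psi$. Differentiation gives
$$\begin{aligned}
\Phi_k'&=-\mathbb EX_1,\qquad \Phi_k''=\operatorname{Var}X_1-\mathbb EX_2,\\
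\Phi_k'''&=-\mathbb E(X_1-\mathbb EX_1)^3+3\operatorname{Cov}(X_1,X_2)-\mathbb EX_3 .
\end{aligned}$$
Here $\epsilon_i\le2\epsilon_i(v)+2\epsilon(v,\psi)\le130\rho$. By Eq. (2), $|X_1|\le C\sqrt{nW}$ and $|X_2|,|X_3|\le B$.

To bound the variance, add the coordinate $t_0=B-\sum t_i$ and set $\epsilon_0'=0$. The enlarged vector is distributed as independent exponential variables of rates $1$ and $1+\epsilon_i$, conditioned to have sum $B$. Its covariance matrix has nonpositive off-diagonal entries and zero row sums. Therefore
$$\operatorname{Var}X_1=\frac12\sum_{i\ne l}|\operatorname{Cov}(t_i,t_l)|(\epsilon_i'-\epsilon_l')^2\le2\sum_{i\in I_k}\epsilon_i\operatorname{Var}t_i .$$
Given the other coordinates in $I_k$, the variable $t_i$ has density proportional to $e^{-\epsilon_it}$ on an interval starting at $0$. Integration by parts gives $\epsilon_i\mathbb Et_i^2\le2\mathbb Et_i$, and so $\operatorname{Var}X_1\le4B$.

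The third central moment is at most $2\|X_1\|_\infty\operatorname{Var}X_1$ in modulus. Thus $|\Phi_k^{(m)}|\le C\sqrt W\,n^{m/2}$ for $m=1,2,3$. Summing over the inner shells gives $|\Phi_{\rm in}^{(m)}|\le CWn^{m/2}$.

**Cancellation in the outer part.** Suppose an outer shell exists, so that $\rho\le1/32$. Use the stereographic coordinate $z$ centered at $v$, in which $\epsilon(v,\cdot)=|z|^2/(1+|z|^2)$. If $z_i\in\mathbb C\cup\{\infty\}$ is the coordinate of $\zeta_i$, then $\epsilon_i/\epsilon_i(v)=|1-z/z_i|^2/(1+|z|^2)$. Hence
$$\Phi_{\rm out}=\sum_{k\ \rm outer}\ln\pi_k-u+n_{\rm out}\ln(1+|z|^2),\qquad u=\sum_{i\ \rm outer}\ln|1-z/z_i|^2, \tag{13}$$
where $n_{\rm out}\le n$ counts the outer indices.

Every outer shell is far from every point of the disk $|z|^2\le8\rho$, so $u$ is harmonic there. On this disk $W(\cdot)\le9W$. Solving Eq. (13) for $u$ and using $\pi_k\le1$ with Eqs. (10) and (12) gives $u\le CW$ on the disk.

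Also $u(0)=0$. The point $\psi$ lies within half the radius, since $|z(\psi)|^2\le\rho/(1-\rho)\le2\rho$. The Poisson formula for the nonnegative harmonic function $CW-u$ now bounds the derivatives of $u$ of order $0\le m\le3$ at $\psi$ by $CW\rho^{-m/2}\le CWn^{m/2}$. Thus $\|u\|_\psi\le CW$.

At $\psi$, the last term of $\Phi_{\rm out}$ is at most $2W$. Its first derivative is at most $C\sqrt{nW}$, and its next two derivatives are at most $Cn$. It too has local norm at most $CW$.

**Outer time limits.** On outer shells, $\epsilon_i\ge s_k/4\ge8/n$. Equation (2) then gives $|\epsilon_i(\theta)-\epsilon_i|\le\epsilon_i/2$ for complex $|\theta|\le1/(2\sqrt n)$. For these $\theta$,
$$|1-\pi_k(\theta)|=\Big|\int_{t\ge0,\ \sum t_i>B}\prod_{i\in I_k}\epsilon_i(\theta)e^{-t_i\epsilon_i(\theta)}\,dt\Big|\le e^{-2^k}.$$
Indeed, each factor is bounded in modulus by three times an exponential density of rate $\epsilon_i/2$, so Eq. (9) applies. Cauchy's estimates give $\|\ln\pi_k\|_\psi\le Ce^{-2^k}$, which is summable.

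We have shown $\|\Phi_{\rm out}\|_\psi\le CW$, and the derivative bounds for $\Phi$ follow. Its value is bounded above using Eq. (12) and below by Eq. (10). ∎

### D. Proposal and correction

Fix a rank-one measurement and a known state $\phi_0$, which will be a rough estimate of $\psi$. For each outcome $j$, apply Sec. IV B to
$$Q_j(\phi)=F(\phi_0,\phi)^M\prod_{i=1}^M\epsilon(\zeta_{ji},\phi).$$
Its $n=2M$ zeros are the $\zeta_{ji}$ together with $M$ copies of $\phi_0^\perp$. Let $v_j$ be a maximizer of $Q_j$, and define
$$w_j=\tfrac13\,p_j(v_j)\,F(\phi_0,v_j)^M\,e^{M\epsilon(\phi_0,v_j)/4}.$$

**Lemma 6 (Proposal weights).** We have $\sum_jw_je^{M\epsilon(\phi_0,v_j)/4}\le1$. In particular, $\sum_jw_j\le1$ and $\sum_jw_jM\epsilon(\phi_0,v_j)\le4$.

*Proof.*—In the Dicke basis of $\phi_0$, let $\hat\tau=\sum_k(2/3)^k|k\rangle\langle k|$. With $x=\epsilon(\phi_0,v_j)$, Cauchy–Schwarz gives
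$$p_j(v_j)\le\langle e_j|\hat\tau|e_j\rangle\,\langle v_j^{\otimes M}|\hat\tau^{-1}|v_j^{\otimes M}\rangle=\langle e_j|\hat\tau|e_j\rangle(1+x/2)^M.$$
Now use $(1+x/2)(1-x)e^{x/2}\le1$ and $\sum_j\langle e_j|\hat\tau|e_j\rangle=\operatorname{Tr}\hat\tau\le3$. ∎

With $\Phi$ the distortion belonging to $Q_j$, put
$$V_j(\psi)=1+M\epsilon(\phi_0,v_j)+M\epsilon(\phi_0,\psi),\qquad \Psi_j=\Phi+1+V_j/4 .$$
The triangle inequality gives $W\le4V_j$.

**Lemma 7 (Correction coin).** A one-bit protocol produces a coin of bias $e^{-\Psi_j(\psi)}$ using at most $CMV_j(\psi)$ copies on average.

*Proof.*—Equation (10) gives $\Psi_j\ge V_j/8$. By Eq. (2), $\|V_j\|_\psi\le V_j(\psi)$. Lemma 5 then gives $\|\Psi_j\|_\psi\le C_1V_j(\psi)$ for an absolute constant $C_1$. The function
$$G=\frac{\Psi_j}{2C_1V_j}$$
takes values in $[1/(16C_1),1/2]$, and $\sup_\psi\|G\|_\psi\le C$ by the quotient rule. Lemma 2 supplies a $G$-coin at mean cost $CM$.

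Test $\phi_0$ a $\mathrm{Poisson}(2C_1M)$ number of times and count the failures. Add an independent Poisson variable of known mean $2C_1[1+M\epsilon(\phi_0,v_j)]$. The sum $K$ is Poisson with mean $2C_1V_j(\psi)$. Flip the $G$-coin $K$ times, and report heads if all flips are tails. This has probability $\mathbb E(1-G)^K=e^{-\Psi_j}$, and the mean cost is at most $CMV_j$. ∎

### E. Noiseless stopping-time sample complexity

**Algorithm 1 (Exact one-bit simulation).** Repeat the following attempt, with fresh copies and randomness, until it produces an output.

1. Measure each Pauli axis $4M$ times. Let $\phi_0$ be a pure state whose Bloch vector is nearest to the empirical vector $\hat{\mathbf r}$.
2. Propose outcome $j$ with probability $w_j$. With the remaining probability, abandon the attempt.
3. Flip the coin of Lemma 7, and abandon the attempt on tails.
4. Run the search for $Q_j$. If it completes, halt and output $j$.

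**Theorem 2 (Optimal exact simulation).** There is an absolute constant $C$ such that, for every $M$ and every rank-one measurement on $M$ copies of a qubit, Algorithm 1 is a simulator and
$$\mathbb E_\psi[T]\le\mathcal R(\psi)+CM\quad\text{for all }\psi. \tag{14}$$

*Proof.*—**Exactness.** By Eq. (8), an attempt with estimate $\phi_0$ outputs $j$ with probability
$$w_j\,e^{-\Psi_j(\psi)}e^{\Phi(\psi)}\frac{Q_j(\psi)}{Q_j(v_j)}=h_0\,p_j(\psi),\qquad h_0=\tfrac13e^{-5/4}F(\phi_0,\psi)^Me^{-M\epsilon(\phi_0,\psi)/4}.$$
The factor $h_0$ does not depend on $j$.

By the choice of $\phi_0$, we have $\epsilon(\phi_0,\psi)\le|\hat{\mathbf r}-\mathbf r_\psi|^2$, and the right side has mean $1/(2M)$. Since $(1-x)^Me^{-Mx/4}\ge1-5Mx/4$, an attempt succeeds with probability
$$h=\mathbb Eh_0\ge e^{-5/4}/8 .$$
The protocol therefore halts almost surely, with output law $p_j(\psi)$.

**Cost.** Step 1 uses $12M$ copies. By Lemma 6, $\mathbb E\sum_jw_jV_j(\psi)\le6$. Hence step 3 and the second term of Eq. (11) together cost at most $CM$ per attempt.

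Given $\phi_0$ with $h_0>0$, the first term of Eq. (11) contributes
$$h_0\sum_{j:\,p_j>0}p_j(\psi)\Big[\sum_i\frac1{\epsilon(\zeta_{ji},\psi)}+\frac M{F(\phi_0,\psi)}\Big]\le h_0\,(\mathcal R+M)+M .$$
Here we used $1/\epsilon=\ell+1$ and $h_0\le F(\phi_0,\psi)$. If $h_0=0$, this term contributes nothing.

An attempt thus costs at most $h\mathcal R+CM$ on average. Wald's identity gives $\mathbb E_\psi[T]\le\mathcal R+CM/h$. ∎

**Remark 3 (Optimality at every state).** By Theorem 1, this one protocol is optimal at all states simultaneously, both within an additive $CM$ and within a constant factor. General single-copy POVMs can improve on yes/no tests only in the $O(M)$ term.

## V. Evaluating the cost: optimal estimation, random bases, and the worst case

### A. Optimal state estimation

Optimal estimation is achieved by finite measurements of the form $\hat\Pi_j=c_j|\phi_j\rangle\langle\phi_j|^{\otimes M}$ [1,2]. Outcome $j$ has the single zero $\phi_j^\perp$, of multiplicity $M$. Writing $F_j=F(\phi_j,\psi)$, we obtain
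$$\mathcal R(\psi)\le M\sum_jc_jF_j^{M-1}(1-F_j)=1 .$$
The sum equals $1/M$ because it is the squared norm of the symmetric part of $\psi^{\otimes(M-1)}\otimes\psi^\perp$. These measurements can therefore be simulated exactly with $\Theta(M)$ one-bit tests.

### B. The worst case

**Theorem 3 (The $M\ln M$ law).** Every rank-one qubit measurement satisfies
$$\mathcal R(\psi)\le M\ln(M+1)+eM . \tag{15}$$
For a Haar-random orthonormal basis of the symmetric subspace and any fixed $\psi$,
$$\mathbb E\,\mathcal R(\psi)=MH_M . \tag{16}$$
Consequently, every measurement on $M$ copies of a pure qubit, of any rank, has a one-bit simulator with $\sup_\psi\mathbb E_\psi[T]\le M\ln M+CM$. For some measurement, every single-copy simulator needs at least $MH_M$ copies, even on average over a uniformly random $\psi$.

*Proof.*—**Upper bound.** Use the stereographic coordinate centered at $\psi$. Then $p_j=|P_j(z)|^2/(1+|z|^2)^M$ for polynomials $P_j$, and $\ell_{ji}:=\ell(\zeta_{ji},\psi)=|z_{ji}|^{-2}$. Below, $j$ ranges over outcomes with $p_j=p_j(\psi)>0$.

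By Jensen's formula, $p_j\prod_i\max\{1,x\ell_{ji}\}$ is the geometric mean of $|P_j|^2$ on $|z|^2=x$. Bounding it by the arithmetic mean and summing gives
$$\sum_jp_j\prod_i\max\{1,x\ell_{ji}\}\le(1+x)^M .$$
We draw two consequences. The first uses $\prod(1+y_i)\ge1+\sum y_i$ at $x=1/M$, and the second uses concavity of the logarithm:
$$\sum_jp_j\sum_i(\ell_{ji}-M)_+\le(e-1)M,\qquad \sum_jp_j\sum_i\ln^+(x\ell_{ji})\le M\ln(1+x).$$
For every $\ell\ge0$,
$$\ell\le(\ell-M)_++\int_{1/M}^\infty\ln^+(x\ell)\,\frac{dx}{x^2},$$
since the integral is increasing in $\ell$ and equals $\ell$ when $\ell\le M$. Finally,
$$\int_{1/M}^\infty\frac{\ln(1+x)}{x^2}\,dx=M\ln(1+1/M)+\ln(M+1)\le1+\ln(M+1).$$
Combining these estimates proves Eq. (15).

**Random basis.** Let $g$ be a standard complex Gaussian vector in the symmetric subspace, and put $g(\phi)=\langle g|\phi^{\otimes M}\rangle$. Its direction is uniform and independent of its norm, and $\mathbb E\|g\|^2=M+1$ is the number of basis vectors. Thus
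$$\mathbb E\mathcal R=\mathbb E\Big[|g(\psi)|^2\sum_{\zeta:\,g(\zeta)=0}\ell(\zeta,\psi)\Big]=M\int\ell(\zeta,\psi)\,\mathbb E\big[|g_1|^2|g(\psi)|^2\,\big|\,g_0=0\big]\,d\zeta .$$
The second equality is the weighted Kac–Rice formula [22]. In it, $d\zeta$ is the uniform probability measure and the $g_k$ are the coordinates of $g$ in the Dicke basis of $\zeta$.

Put $F=F(\zeta,\psi)$ and $b_k=\binom Mk(1-F)^kF^{M-k}$. Since $\mathbb E|g_1|^4=2$, the conditional expectation is $1-b_0+b_1$. As $F$ is uniform on $[0,1]$,
$$\mathbb E\mathcal R=M\int_0^1\Big[\frac{F(1-F^M)}{1-F}+MF^M\Big]dF=MH_M .$$

The remaining statements follow from Theorems 1 and 2, by refining to rank one and by averaging Eq. (16) over $\psi$. ∎

**Remark 4 (The worst case is typical).** Since $H_M\ge\ln(M+1)$, Eqs. (15) and (16) and Markov's inequality show that a random basis has $\mathcal R(\psi)\ge M\ln M-\lambda M$ with probability at least $1-e/\lambda$.

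### C. A fixed budget cannot replace the halting rule

**Proposition 1 (Unbounded stopping time).** With probability at least $1-2(M+1)2^{-M/4}$, a Haar-random basis has no single-copy simulator with bounded $T$.

*Proof.*—Fix a state $\phi$, and suppose every outcome has a zero $\zeta$ with $\epsilon(\zeta,\phi)<1/2$. By Lemma 1, a simulator cannot halt until some step has $\langle\phi|\hat A_t|\phi\rangle<1$. This quantity has conditional mean $1$ under $\mathbb P_*$. By induction, for every $N$ it is at least $1$ at all of the first $N$ steps with positive probability. The likelihood of $\phi$ on these records is at least $1$, so $\mathbb P_\phi(T>N)>0$.

It remains to check the supposition. In the coordinate centered at $\phi$, the zeros of one basis vector are distributed as those of $P(z)=\sum_kg_k\binom Mk^{1/2}z^k$. If $P$ has no zero in $|z|<1$, Jensen's formula and convexity show that the mean of $|P(0)/P(z)|^{1/2}$ on the unit circle is at least $1$. By Cauchy–Schwarz, the expectation of this mean is at most
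$$2^{-M/4}\big(\mathbb E|g_0|\;\mathbb E|g_0|^{-1}\big)^{1/2}=2^{-M/4}\sqrt{\pi/2}.$$
Markov's inequality and a union bound over the $M+1$ outcomes finish the proof. ∎

## VI. Classification-noise analysis: two models, opposite answers

Reference [8] considers two corruptions of the recorded label. Under *symmetric noise*, each label is flipped with probability $q$. Under *false-negative noise*, only successes are flipped. In both models, waiting for $M$ consecutive successes takes a time exponential in $qM$. Exact simulation separates them.

**Theorem 4 (Noise dichotomy).** Consider one-bit protocols for a rank-one qubit measurement, with a known noise rate $0<q\le1/2$.

1. Under symmetric noise, no simulator exists.
2. Under false-negative noise, every simulator has $\mathbb E_\psi[T]\ge\mathcal R(\psi)/(1-q)$, and some simulator has $\mathbb E_\psi[T]\le\mathcal R(\psi)/(1-q)+CM$ for all $\psi$.

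*Proof.*—Under symmetric noise, both recorded outcomes of a test have positive definite operators. This is incompatible with Lemma 1.

Under false-negative noise, only a recorded success has a rank-one operator, namely $(1-q)|\phi\rangle\langle\phi|$. In the proof of Theorem 1, count the score only at recorded successes. Its conditional mean is then at most $1-q$, and all the forced steps are still counted.

For the upper bound, replace each failure of a test of $\zeta$ by a recorded success of a test of $\zeta^\perp$. This has probability $(1-q)\epsilon(\zeta,\psi)$. Multiply the clock rate, and the mean number of tests of $\phi_0$ in Lemma 7, by $1/(1-q)$. The laws of the $t_i$ and of $K$ are unchanged, and the bound (11) is multiplied by $1/(1-q)$.

Finally, replace each Pauli outcome by $2\cdot\mathbf 1_{\rm success}/(1-q)-1$. This has the noiseless mean, modulus at most $3$, and variance at most $4$. The previous proofs apply with $\nu=81b^2$ in Lemma 2 and $24M$ tests per axis in step 1. ∎

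## VII. Dimension dependence: an algebraic obstruction

For $d\ge3$, homogeneous polynomials need not split into linear factors. Extend $p_j$ homogeneously to $\mathbb C^d$, and let $\mathcal Z_j$ be its zero set.

We use the following criterion of Paes Leme and Schneider [13, Theorem 5.2]. Let $\mathcal K\subset[0,1]^m$ be compact. Call $f:\mathcal K\to[0,1]$ *polynomially bounded* if there are $c>0$ and an integer $a\ge0$ such that, whenever $y\in\mathcal K$ and $f(y)>0$,
$$f(x)\ge c\Big(\prod_{i:\,y_i>0}x_i\prod_{i:\,y_i<1}(1-x_i)\Big)^a\quad\text{for all }x\in\mathcal K. \tag{17}$$
Coins of unknown biases $x\in\mathcal K$ yield a coin of bias $f(x)$ if and only if $f$ is continuous and both $f$ and $1-f$ are polynomially bounded.

**Theorem 5 (Simulability in any dimension).** A measurement on $M$ copies of a pure state in $\mathbb C^d$ has a single-copy simulator if and only if every $\mathcal Z_j$ is a finite union of linear subspaces. In that case it has a one-bit simulator.

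*Proof.*—**Necessity.** Apply Eq. (5) to a countable dense set of states in $\mathcal Z_j$. By continuity, $\mathbb P_*$-almost every record with output $j$ has $\Lambda=0$ on all states in $\mathcal Z_j$. For each $\psi\notin\mathcal Z_j$, some such record has $\Lambda(\psi)>0$. The set $\{0\}\cup\bigcup_{t\le T}\ker\hat A_t$ of that record contains $\mathcal Z_j$ and omits $\psi$.

Thus $\mathcal Z_j$ is an intersection of finite unions of subspaces. By Hilbert's basis theorem, finitely many terms of the intersection suffice, so $\mathcal Z_j$ is itself such a union.

**Sufficiency.** Fix $j$. Choose finitely many states $\phi_i$ such that the numbers $x_i=F(\phi_i,\psi)$ determine the state $\psi$. Include an orthonormal basis of $U^\perp$ for each subspace $U$ making up $\mathcal Z_j$. Then $f=p_j/2$ is a continuous function on the compact set of possible vectors $x$, and $1-f\ge1/2$.

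If $f(y)>0$, the corresponding state lies in none of the subspaces $U$. For each $U$, the product in Eq. (17) therefore contains a factor $x_i$ that vanishes on $U$. So the product vanishes wherever $f$ does. Both are real polynomials on the unit sphere, and only finitely many products occur, so the Łojasiewicz inequality [23] gives Eq. (17).

We thus have a coin of bias $p_j/2$ for every $j$. Choose $j$ uniformly, flip its coin, and repeat until heads appears. ∎

For a rank-one measurement, the condition says that every polynomial $\langle e_j|\psi^{\otimes M}\rangle$ splits into linear factors. This fails already for two qutrits and
$$|e\rangle=\frac{|00\rangle+|11\rangle+|22\rangle}{\sqrt3},$$
whose polynomial is an irreducible quadric. No measurement with this outcome can be simulated by single-copy measurements, whatever the halting rule.

## VIII. Discussion

### A. Summary of contributions

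(i) *Run lengths measure the cost of giving up joint measurements.*—For a rank-one qubit measurement, the optimal mean number of single copies is $\mathcal R(\psi)+O(M)$, and one bit per copy suffices.

(ii) *The largest overhead is logarithmic.*—Every collective measurement on $M$ identical pure qubits can be simulated exactly with $M\ln M+O(M)$ tests. Random bases need this many, while optimal estimation needs only $\Theta(M)$.

(iii) *Zeros determine feasibility.*—Exact simulation survives false negatives, which leave one label able to rule out a state. It fails under symmetric noise for rank-one measurements, and in higher dimensions whenever a zero set is not a finite union of subspaces.

### B. Limitations and future directions

The results count copies only. Algorithm 1 uses far more classical memory and computation than SSML, and its constants are large and have not been optimized.

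The logarithm is the price of exactness, or of bounded multiplicative error (Remark 2). An error $\delta$ in total variation can be reached with $O(M/\delta^2)$ copies by estimating the state and sampling classically. We have not determined how the optimal cost passes from one regime to the other.

Theorem 5 gives no bound on the stopping time. A cost formula for simulable measurements in higher dimensions remains open, as does a formula for individual qubit measurements of higher rank.
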